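# A Short Proof of the Changes-in-Changes Attrition Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanem, Hirshleifer, Kédagni and Ortiz-Becerra (2024) show that changes-in-changes identifies average treatment effects for respondents and for the study population when follow-up outcomes are subject to attrition. We give a shorter, self-contained proof. A chain of four equalities shows that a transformation of the baseline outcome has the distribution of a follow-up potential outcome in every treatment-response subgroup. Each treatment effect is then an expectation. The argument inverts no structural function and uses no result on optimal transport or copulas. It covers designs with and without random assignment, and the one continuity condition it makes explicit is necessary for identifying the population effect.

## 1 Introduction

When units leave a study before follow-up, neither of their follow-up potential outcomes is observed, and those who remain need not be comparable across treatment arms. Ghanem, Hirshleifer, Kédagni and Ortiz-Becerra (2024), henceforth GHKO, address both problems with baseline outcomes and the changes-in-changes (CiC) model of Athey and Imbens (2006). Their main result, given in their Propositions 2–5, identifies the average treatment effect for respondents and for the study population.

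We prove this result from one observation. Take a unit's rank in the baseline distribution of the respondents in arm $d$, and read off the outcome of that rank in their follow-up distribution. The number obtained is the follow-up structural function evaluated at the unit's *baseline* unobservable. Since the unobservable has the same distribution in both periods, this number can stand in for the missing potential outcome (Lemma 1). The same argument serves both treatment levels and all four treatment-response subgroups.

Earlier proofs first build a map between the two periods from the inverse of a structural function, and then show that the data identify it. Athey and Imbens (2006) and GHKO do so by composing distribution functions. Torous, Gunsilius and Rigollet (2024), whose argument is the shortest we know, appeal to the uniqueness of monotone transport maps. We evaluate the observable formula directly, so no such map has to be built. Section 3 gives the comparison.

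The ingredients are classical, and our contribution lies in their arrangement. The model, the quantile-quantile formula and the identity (A.1) below are due to Athey and Imbens (2006). The use of these tools to impute attritors' outcomes is due to GHKO. Equation (A.2) is the equivariance of quantiles, which Matzkin (2003) uses to identify nonseparable models. De Chaisemartin and D'Haultfœuille (2018) work with one quantile-quantile map per treatment level, and we borrow their notation $Q_d$. Related readings of CiC in terms of ranks appear in Sofer et al. (2016) and Lei (2024).

Section 2 states the model and results, Section 3 compares the proof with its predecessors, and Section 4 concludes. The full proof is in Appendix A.

## 2 Attrition Corrections via Rank Matching

### 2.1 The Model and Parameters of Interest

Let $G\in\{0,1\}$ indicate the treatment group, and let $R=GR(1)+(1-G)R(0)$ indicate response at follow-up, where $R(d)\in\{0,1\}$ is potential response. The baseline outcome and the follow-up potential outcomes are
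$$
Y_0=\mu_0(0,U_0),\qquad Y_1(d)=\mu_1(d,U_1),\quad d=0,1.
$$
The unobservables $U_0$ and $U_1$ are scalar, and the structural functions are defined on an interval containing their values. We observe $(G,R,Y_0)$ for every unit, and $Y_1=Y_1(G)$ when $R=1$.

We call the event $\{G=g,R=r\}$ the *cell* $(g,r)$ and write $\mathbb U_{g,r}$ for the support of $U_0$ in that cell. Cells have positive probability, and $E|Y_1(d)|<\infty$. The parameters of interest are means of $Y_1(1)-Y_1(0)$. The mean in cell $(1,1)$ is the ATT-R, the mean in cell $(0,1)$ is the ATU-R, the mean given $R=1$ is the ATE-R, and the unconditional mean is the ATE.

The next three assumptions are those of GHKO.

**Assumption 1 (Unobservables).**

1. In each cell, $U_0$ and $U_1$ have the same distribution.
2. In each respondent cell $(g,1)$, their distribution function is continuous, and is strictly increasing on $\mathbb U_{g,1}$.

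**Assumption 2 (Monotonicity).**

1. The functions $\mu_0(0,\cdot)$ and $\mu_1(0,\cdot)$ are strictly increasing.
2. The function $\mu_1(1,\cdot)$ is strictly increasing.

**Assumption 3 (Random Assignment).** $G$ is independent of $(Y_0,Y_1(0),Y_1(1),R(0),R(1))$.

Assumption 1.2 makes $\mathbb U_{g,1}$ an interval, because the two ends of a gap would have the same rank. It includes the case $\mathbb U_{g,1}=\mathbb R$. Assumption 3 is used only where stated.

#### 2.1.1 Continuity and the Attritors

GHKO state their continuity requirement partly in words. Their Section 2.1 speaks of continuously distributed variables, and their conclusion lists continuity of the potential outcomes in the unobservable. A monotone function has only countably many jumps, so either requirement implies the following one. We need it only for attritors.

**Assumption 4 (No Mass at Jumps).** For $d=0,1$, the function $\mu_1(d,\cdot)$ is continuous at $U_1$ with probability one.

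This assumption gives up no generality: whenever it fails, the other assumptions do not identify the ATE. Indeed, failure means that $P(U_1=u^*)>0$ at some jump $u^*$ of $\mu_1(d,\cdot)$. Move the value $\mu_1(d,u^*)$ halfway toward a one-sided limit that differs from it. This preserves Assumptions 1 and 2 and all the supports $\mathbb U_{g,r}$. It preserves Assumption 3, if imposed, because the new $Y_1(d)$ is a function of the old one. The distribution of the data is unchanged, since respondents have no mass at $u^*$. The ATE, however, changes.

**Example 1.** Let $G$ and $R=R(0)=R(1)$ be fair coin flips, and let $U_0=U_1=U$, with $G$ independent of $(U,R)$. Among respondents, $U$ is standard normal. Among attritors, it is zero with probability $1/2$ and standard normal otherwise. For $\theta\in[0,1]$, set
$$
\mu_t(0,u)=u,\qquad \mu_1(1,u)=u+\mathbf 1\{u>0\}+\theta\,\mathbf 1\{u=0\}.
$$
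Assumptions 1–3 hold and every support is $\mathbb R$. The distribution of the data does not depend on $\theta$, yet $\mathrm{ATE}=3/8+\theta/4$. □

### 2.2 Identification Results

For a distribution function $F$, let $F^{-1}(q)=\inf\{y:F(y)\ge q\}$ for $q\in(0,1]$, and let $F^{-1}(0)$ be the lower end of its support. This agrees with the definition in GHKO. Write $F_{t|d}$ for the distribution function of $Y_t$ in the respondent cell $(d,1)$, and define
$$
Q_d=F_{1|d}^{-1}\circ F_{0|d},\qquad \tau=Q_1-Q_0 .
$$
These functions are determined by the distribution of the data.

**Lemma 1.** *Fix $d,g,r\in\{0,1\}$. Suppose that Assumption 1 holds, that $\mu_0(0,\cdot)$ and $\mu_1(d,\cdot)$ are strictly increasing, and that $\mathbb U_{g,r}\subseteq\mathbb U_{d,1}$. If $r=0$, suppose also that Assumption 4 holds. Then*
$$
Q_d(Y_0)\overset{d}{=}Y_1(d)\quad\text{in cell }(g,r).
$$

Everyone's baseline outcome is observed, so the lemma supplies a substitute for $Y_1(d)$ among respondents and attritors alike. The remaining results average this substitute over different groups.

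#### 2.2.1 Identification Results for Respondents

**Proposition 1 (ATT-R and ATE-R).**

1. *Under Assumptions 1 and 2.1, if $\mathbb U_{1,1}\subseteq\mathbb U_{0,1}$, then*
$$
\text{ATT-R}=E[Y_1-Q_0(Y_0)\mid G=1,R=1],
$$
*and for every $y\in\mathbb R$,*
$$
F_{Y_1(0)|G=1,R=1}(y)=F_{0|1}\big(F_{0|0}^{-1}(F_{1|0}(y))\big).\tag{1}
$$

2. *Under Assumptions 1 and 2, if $\mathbb U_{1,1}=\mathbb U_{0,1}$, then in addition*
$$
\text{ATU-R}=E[Q_1(Y_0)-Y_1\mid G=0,R=1],\qquad \text{ATE-R}=E[\tau(Y_0)\mid R=1].
$$

The two parts are Propositions 2 and 3 of GHKO, who write the ATE-R as the average of the ATT-R and ATU-R with weights $P(G=g\mid R=1)$. Neither part uses Assumption 3 or 4.

#### 2.2.2 Identification Results for the Study Population

**Proposition 2 (ATE with and without Random Assignment).** *Suppose that Assumptions 1, 2 and 4 hold.*

1. *If $\mathbb U_{g,r}\subseteq\mathbb U_{0,1}=\mathbb U_{1,1}$ for all $(g,r)$, then the average treatment effect in cell $(g,r)$ is $E[\tau(Y_0)\mid G=g,R=r]$, and*
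$$
\mathrm{ATE}=E[\tau(Y_0)].
$$

2. *If Assumption 3 holds and $\mathbb U_{d,0}\subseteq\mathbb U_{d,1}$ for $d=0,1$, then*
$$
\mathrm{ATE}=E[Q_1(Y_0)\mid G=1]-E[Q_0(Y_0)\mid G=0].
$$

To obtain the formulas in Propositions 4 and 5 of GHKO, split each expectation over cells and use
$$
E[Q_d(Y_0)\mid G=d,R=1]=E[Y_1\mid G=d,R=1],\tag{2}
$$
which is Lemma 1 in cell $(d,1)$. Our support conditions are slightly weaker than theirs. Part 1 allows attritors a smaller support than respondents, and part 2 drops their requirement $\mathbb U_{0,1}=\mathbb U_{1,0}$.

**Remark 1 (Testing under Random Assignment).** Remark 2 of GHKO proposes testing the model by comparing the corrected average effects in the treatment and control groups. Suppose only that $F_{0|0}$ and $F_{0|1}$ are continuous and that the relevant means are finite. Then $F_{0|d}(Y_0)$ is uniform in cell $(d,1)$, so (2) holds whether or not the model does. The two corrected effects therefore equal $E[\tau(Y_0)\mid G=1]$ and $E[\tau(Y_0)\mid G=0]$, which coincide whenever $Y_0$ is independent of $G$. With a continuous baseline outcome, this restriction thus checks the randomization and cannot detect a failure of Assumption 1.1 or 2.

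## 3 Comparison with Existing Proofs

Existing CiC proofs are already short, so what can be gained is the removal of steps. We describe which steps are removed.

### 3.1 Inverting the Structural Functions

Following Theorem 3.1 of Athey and Imbens (2006), GHKO proceed in four steps:

1. They define the backward map $T_d(y)=\mu_0(0,\mu_1^{-1}(d;y))$ and show that it links the two periods' distribution functions in every cell.
2. They recover $T_d$ by inverting a baseline distribution function.
3. They convert the support conditions on the unobservable into support conditions on outcomes, and obtain counterfactual distribution functions such as (1).
4. They pass to means. This step, which they treat as immediate, requires turning the backward map into the forward map $Q_d$.

Our proof starts from $Q_d$, which is the function in the estimands, and stays on the scale of the unobservable, where the support conditions are stated. It needs neither $T_d$, nor the conversion of supports, nor the final reversal. Formula (1) becomes a by-product.

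Lemma 1 of GHKO can also be read off from the appendix. At $y=\mu_1(d,u)$, its part (i) is (A.1) written for an arbitrary cell. Its part (ii) is (A.1) followed by (A.2) for $\mu_0(0,\cdot)$, at continuity points of that function.

### 3.2 Transport and Copula Arguments

Torous, Gunsilius and Rigollet (2024) observe that, in our notation, $\mu_1(d,\cdot)\circ\mu_0(0,\cdot)^{-1}$ carries the baseline distribution to the follow-up distribution. They identify this map through Brenier's uniqueness theorem. Their argument can be run cell by cell in the attrition problem, but it then needs three things: an inverse structural function, a uniqueness theorem, and an extension from one cell to the others. The last is needed because uniqueness holds only almost everywhere among respondents, and inclusion of supports does not transfer null sets. In one dimension, uniqueness has an elementary proof. Okubo (2026, Corollary 1), for example, proves it for increasing homeomorphisms, first almost everywhere and then on the support by density.

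In our proof, the pointwise identity (A.2) takes the place of all three. It follows from the definition of a quantile, and its exceptional points are known in advance to be jumps of $\mu_1(d,\cdot)$. It needs no density and no continuity of the baseline structural function.

Two other approaches reach the CiC formula from different premises. Ghanem, Kédagni and Mourifié (2023) assume a stable copula between the untreated outcome and group membership, and use Sklar's theorem. Sun and Tchetgen Tchetgen (2025) assume a monotone "distributional bridge" given latent confounders, a condition of the same form as the conclusion of Lemma 1. These approaches apply beyond the model of Section 2. To use them for the present result, one must first derive their premises from Assumptions 1 and 2.

## 4 Conclusion

The point-identification results of GHKO follow from one fact: rank matching returns the follow-up structural function evaluated at the baseline unobservable. This yields the effects for respondents and for the study population, with or without random assignment, and it shows exactly how much continuity the population effect requires. We have not revisited GHKO's analysis of response models or their bounds for discrete outcomes, which are separate results.

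## Appendix A: Proof of the Main Results

**Proof (Lemma 1).** Write $m=\mu_1(d,\cdot)$, and let $H$ be the common distribution function of $U_0$ and $U_1$ in cell $(d,1)$. Strictly increasing functions preserve order, so for every $u$,
$$
F_{0|d}(\mu_0(0,u))=H(u)=F_{1|d}(m(u)).\tag{A.1}
$$

Let $u\in\mathbb U_{d,1}$ be a continuity point of $m$. If $H(u)>0$, then $H(v)<H(u)$ for all $v<u$ by Assumption 1.2. By (A.1), $F_{1|d}$ has reached the level $H(u)$ at $m(u)$ but not at $m(v)$, so $m(v)\le F_{1|d}^{-1}(H(u))\le m(u)$. Letting $v\uparrow u$ gives
$$
F_{1|d}^{-1}(H(u))=m(u).\tag{A.2}
$$
If $H(u)=0$, then $u$ is the lower end of $\mathbb U_{d,1}$, and both sides of (A.2) are the lower end of the support of $F_{1|d}$.

In cell $(g,r)$, $U_0$ is almost surely such a point $u$. It lies in $\mathbb U_{g,r}\subseteq\mathbb U_{d,1}$, and it avoids the countably many jumps of $m$, by Assumption 1.2 if $r=1$ and by Assumptions 1.1 and 4 if $r=0$. Hence (A.1), (A.2) and Assumption 1.1 give, in that cell,
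$$
Q_d(Y_0)=F_{1|d}^{-1}(H(U_0))=m(U_0)\overset{d}{=}m(U_1)=Y_1(d).\qquad\square
$$

**Proof (Propositions 1 and 2).** By Lemma 1, $Y_1(d)$ and $Q_d(Y_0)$ have the same mean in every cell with $\mathbb U_{g,r}\subseteq\mathbb U_{d,1}$, and hence on any union of such cells.

- For the ATT-R, take $d=0$ in cell $(1,1)$, where $Y_1=Y_1(1)$.
- For the ATU-R, take $d=1$ in cell $(0,1)$, where $Y_1=Y_1(0)$.
- For the ATE-R and Proposition 2.1, take both values of $d$ in each cell concerned and subtract.
- For Proposition 2.2, take cells $(d,0)$ and $(d,1)$. With Assumption 3, this gives $E[Y_1(d)]=E[Y_1(d)\mid G=d]=E[Q_d(Y_0)\mid G=d]$.

It remains to verify (1). Take $d=0$, condition on cell $(1,1)$, and put $q=F_{1|0}(y)$ and $V=F_{0|0}(Y_0)=H(U_0)$. In this cell $U_0$ has no atoms, and $\mu_0(0,\cdot)$ and $H$ are one-to-one on its support. So $Y_0$ and $V$ have no atoms, and in particular $V>0$ almost surely. By right-continuity, any distribution function satisfies $F^{-1}(p)\le x\iff p\le F(x)$, unless $p=F(x)=0$. Using Lemma 1 and then this equivalence twice,
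$$
\begin{aligned}
P(Y_1(0)\le y)&=P\big(F_{1|0}^{-1}(V)\le y\big)=P(V\le q)=P(V<q)\\
&=P\big(Y_0<F_{0|0}^{-1}(q)\big)=F_{0|1}\big(F_{0|0}^{-1}(q)\big).\qquad\square
\end{aligned}
$$
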